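\documentclass[letterpaper, 10 pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Phat}{\widehat{\mathbb{P}}}
\newcommand{\ball}{\mathbb{B}_\epsilon}
\newcommand{\avg}{\frac{1}{N}\sum_{i\in[N]}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE Distributionally robust infinite-horizon control: a short proof of the synthesis theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Brouillon, Martin, Lygeros, D\"orfler, and Ferrari-Trecate that reduces the design of a Wasserstein distributionally robust controller to a semidefinite program. For a positive radius and a full-dimensional polyhedral support, the program returns a stable closed loop that meets conditional value-at-risk (CVaR) constraints. If the support is bounded and the optimal multiplier strictly exceeds the largest eigenvalue of the cost matrix, this closed loop is also optimal among the finite impulse responses of the given length that meet the joint CVaR constraint. We give a short, self-contained proof based on the separation of two convex sets in a Euclidean space. The design problem and the program minimize the same convex function, and they differ by one constraint, which the eigenvalue condition makes inactive. Two examples show that optimality can fail if the eigenvalue condition is not strict, or if competing designs need only meet the CVaR constraints one row at a time.
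\end{abstract}

\section{Introduction}
A controller designed from finitely many disturbance records must cope with a distribution that these records describe only approximately. Wasserstein distributionally robust optimization (DRO) accounts for the error by guarding against every distribution that can be reached from the empirical one within a given transport budget \cite{esfahani,kuhn19}. Quadratic costs on a bounded polytope are an awkward case, because the adversary then maximizes a convex function under linear constraints.

Brouillon et al.\ \cite{source} address this case with their Distributionally Robust Infinite-horizon Controller (DRInC), which is computed from a semidefinite program (SDP). Their main result \cite[Theorem~7]{source} states that the design is stable and safe, and that it is optimal for bounded supports under an eigenvalue condition. Their proof starts from a conjugate duality result for piecewise linear losses \cite{shafiee}. It approximates the quadratic cost by tangent planes on a grid, and passes to the limit with a discretization theorem for semi-infinite programs. It then applies Sion's minimax theorem, dualizes a quadratic program, simplifies the outcome with pseudoinverse identities, and takes a second limit to allow singular cost matrices.

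We know of no other proof of this theorem, but the duality behind it is well understood. Strong duality for worst-case expectations is proved in \cite{esfahani,blanchet,gao}, and Zhang, Yang, and Gao \cite{zhang} give a short proof by Legendre transforms. The counterpart for the conditional value-at-risk (CVaR) is covered by \cite{zhang,survey}. Al Taha and Bitar \cite{altaha} apply it to quadratic losses on the whole space, with the expectation as a special case. Closest to our treatment of the cost, Yan and Scherer \cite[Theorem~3]{yan} handle ellipsoidal supports by invoking \cite{gao} and dualizing one quadratic program per sample. Their argument relies on the support being defined by a single quadratic inequality, so it does not cover polytopes.

In this paper, we derive the whole theorem from the classical Lagrange multiplier rule, whose proof we include. A first application of the rule gives one dual formula for both the cost and the safety constraint. It produces the CVaR threshold and the price of transport together, so no minimax theorem is needed. A second application identifies the linear matrix inequalities (LMIs) of \cite{source} with pointwise bounds on the support. Optimality then follows because a local minimum of a convex function is global. We assume no result from DRO, and we use no discretization, regularization, or pseudoinverse. The dual formula and the individual techniques are known; our contribution is this direct route to the theorem.

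Two points in the statement of \cite[Theorem~7]{source} need care. First, ``greater than'' in the eigenvalue condition must be read strictly. Second, the control problem is posed in \cite[(8b)]{source} with one joint CVaR constraint, but is later displayed in \cite[(13)]{source} with one constraint per row. The SDP encodes the former. We prove safety in both senses and optimality for the joint constraint. Optimality for the row-wise constraints is false for the SDP as printed, and we prove it for the SDP with one copy of the safety LMIs per row. Section~\ref{sec:examples} gives a counterexample for each of the two points.

\section{Problem Statement}
\subsection{System dynamics and uncertainty description}
The setting is that of \cite{source}. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, and $y_t\in\R^p$. A window of $T+1$ consecutive values of the stationary disturbances $w$ and $v$ is stacked into $\xi\in\R^d$, where $d=(n+p)(T+1)$. We are given samples $\xi_1,\dots,\xi_N$ that lie in the support $\Xi$ of $\xi$, and we write $[N]=\{1,\dots,N\}$.

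\begin{assumption}\label{ass:support}
The support $\Xi=\{\xi\in\R^d: H\xi\le h\}$ has nonempty interior.
\end{assumption}

Let $\Phat$ be the empirical distribution of the samples, and let $c_i(\xi)=\|\xi-\xi_i\|_2^2$. A coupling of $\Phat$ with a distribution $\QQ$ on $\Xi$ is described by conditional distributions $\QQ_1,\dots,\QQ_N$ whose average is $\QQ$. The squared type-2 Wasserstein distance is the infimum over these couplings
\begin{equation}\label{eq:W}
W^2(\Phat,\QQ)=\inf\ \avg \E_{\QQ_i}[c_i].
\end{equation}
The ambiguity set $\ball$ consists of the distributions $\QQ$ on $\Xi$ with $W^2(\Phat,\QQ)\le\epsilon$.

\subsection{Control objectives}
The stage cost is the quadratic form of a matrix $D\succ0$ in $(x_t,u_t)$. The safe set is described by the inequalities $G_j^\top[x_t^\top,u_t^\top]^\top\le g_j$ for $j\in[J]$. Violations are measured by the CVaR \cite{ru} at a level $\gamma\in(0,1)$. For a continuous loss $\ell$ on $\Xi$ and any level $\beta\in(0,1]$, we set
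\begin{align}
\CVaR^{\QQ}_\beta(\ell)&=\inf_{\tau\in\R}\ \tau+\frac1\beta\,\E_\QQ[(\ell-\tau)_+],\label{eq:cvar}\\
V_\beta(\ell)&=\sup_{\QQ\in\ball}\CVaR^{\QQ}_\beta(\ell),\nonumber
\end{align}
where $a_+=\max\{a,0\}$. If $\beta=1$ and $\ell\ge0$, then \eqref{eq:cvar} equals $\inf_\tau\E_\QQ[\max\{\ell,\tau\}]=\E_\QQ[\ell]$. Hence $V_1(\ell)$ is the worst-case expectation of a nonnegative loss.

\section{Background}
We now recall the parametrization of the closed loop, the SDP of \cite{source}, and the multiplier rule.

\subsection{System-level synthesis}
A finite impulse response (FIR) $\Phi(z)=\sum_{k=0}^T\Phi(k)z^{-k}$ from $(w,v)$ to $(x,u)$ is called \emph{achievable} if
\begin{subequations}\label{eq:achievable}
\begin{align}
\begin{bmatrix}zI-A&-B\end{bmatrix}\Phi(z)&=\begin{bmatrix}I&0\end{bmatrix},\\
\Phi(z)\begin{bmatrix}zI-A\\-C\end{bmatrix}&=\begin{bmatrix}I\\0\end{bmatrix}.
\end{align}
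\end{subequations}
These are the FIR closed-loop maps of internally stabilizing linear controllers \cite{wang}. We collect the coefficients in a matrix $\Phi\in\R^{(n+m)\times d}$, so that $\Phi\xi$ is the state-input pair produced by the latest disturbance window $\xi$. The proof of the theorem uses only that achievable maps are FIR and form a convex set.

\subsection{The stationary control problem and its SDP}
For a closed-loop map $\Phi$, define
\begin{align*}
q_\Phi(\xi)&=\xi^\top\Phi^\top D\Phi\xi, & \mathcal R(\Phi)&=V_1(q_\Phi),\\
\ell_\Phi(\xi)&=\max_{j\in[J]}\,(G_j^\top\Phi\xi-g_j), & \Lambda(\Phi)&=\lambda_{\max}(\Phi^\top D\Phi).
\end{align*}
The DRInC design problem is
\begin{equation}\label{eq:problem}
\min_{\Phi\text{ achievable}}\ \mathcal R(\Phi)\quad\text{subject to}\quad V_\gamma(\ell_\Phi)\le0.
\end{equation}
We call $\Phi$ \emph{safe} if it meets the joint constraint $V_\gamma(\ell_\Phi)\le0$. Since CVaR is monotone, a safe map also meets the row-wise constraints
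\begin{equation}\label{eq:rowwise}
V_\gamma(G_j^\top\Phi\xi-g_j)\le0,\qquad\forall j\in[J].
\end{equation}

The SDP of \cite[Theorem~7]{source} is
\begin{subequations}\label{eq:sdp}
\begin{align}
&\min\ \lambda\epsilon+\avg s_i\quad\text{subject to}\label{eq:obj}\\
&\begin{bmatrix}Q&\star\\ D^{1/2}\Phi&I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\alpha&\star\\ H^\top\mu_i&\lambda I-Q\end{bmatrix}\succeq0,\label{eq:small}\\
&\begin{bmatrix}s_i-h^\top\psi_i+\lambda\|\xi_i\|_2^2&\star&\star\\
2\lambda\xi_i-H^\top\psi_i&4(\lambda I-Q)&\star\\
H^\top\mu_i&0&4Q\end{bmatrix}\succeq0,\label{eq:costlmi}\\
&\rho\epsilon+\frac{\gamma-1}{\gamma}\tau+\avg\zeta_i\le0,\label{eq:budget}\\
&\begin{bmatrix}\zeta_i\!-\!\frac1\gamma(G_j^\top\Phi\xi_i\!-\!g_j)\!+\!(H\xi_i\!-\!h)^{\!\top}\!\kappa_{ij}\!\!\!&\star\\
\Phi^\top G_j-\gamma H^\top\kappa_{ij}&\!\!4\rho\gamma^2I\end{bmatrix}\!\succeq0,\label{eq:safelmi}
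\end{align}
\end{subequations}
for all $i\in[N]$ and $j\in[J+1]$. Here $G_{J+1}=0$, $g_{J+1}=-\tau$, and $\star$ denotes blocks fixed by symmetry. The variables are an achievable $\Phi$, a symmetric $Q$, real numbers $s_i,\zeta_i,\tau$, scalars $\lambda,\rho,\alpha\ge0$, and vectors $\psi_i\ge\mu_i\ge0$ and $\kappa_{ij}\ge0$.

\subsection{The multiplier rule}
The following form of Slater's theorem is classical; see, e.g., \cite[Section~21]{rockafellar}.

\begin{proposition}\label{prop:multiplier}
Let $f_0,\dots,f_k$ be real-valued concave functions on a convex subset $\mathcal C$ of a real vector space, and suppose that $f_1,\dots,f_k$ are all positive at some $\bar a\in\mathcal C$. If $f_0\le0$ wherever $f_1,\dots,f_k\ge0$, then there are $\eta_1,\dots,\eta_k\ge0$ such that $f_0+\sum_{l=1}^k\eta_lf_l\le0$ on $\mathcal C$.
\end{proposition}
\begin{proof}
The vectors in $\R^{k+1}$ that lie componentwise below $(f_0(a),\dots,f_k(a))$ for some $a\in\mathcal C$ form a convex set that misses the open positive orthant. A hyperplane separating the two sets gives a nonzero $\eta\ge0$ with $\sum_{l=0}^k\eta_lf_l\le0$ on $\mathcal C$. Evaluating at $\bar a$ shows that $\eta_0\ne0$, and we divide by $\eta_0$.
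\end{proof}

\section{Main Results}
We show that the worst-case quantities in \eqref{eq:problem} and the LMIs in \eqref{eq:sdp} both reduce to pointwise bounds on $\Xi$. The theorem then follows by comparing the two problems.

\subsection{One dual formula for cost and safety}

\begin{lemma}\label{lem:dual}
Let $\epsilon>0$ and $\beta\in(0,1]$, and let $\ell$ be continuous on $\Xi$. If $\rho\ge0$, $\tau\in\R$, and $\zeta\in\R^N$ satisfy
\begin{equation}\label{eq:cert}
\frac1\beta\max\{\ell,\tau\}\le\zeta_i+\rho c_i\quad\text{on }\Xi,\quad\forall i\in[N],
\end{equation}
then
\begin{equation}\label{eq:bound}
V_\beta(\ell)\le\rho\epsilon+\frac{\beta-1}{\beta}\tau+\avg\zeta_i.
\end{equation}
If $\Xi$ is bounded, equality holds for some such $(\rho,\tau,\zeta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

This is the known dual formula for the worst-case CVaR \cite{survey,altaha}. Our proof uses the standard view of CVaR as an average over a portion of mass $\beta$ \cite{follmer}. The adversary chooses and moves this portion in one step, under one constraint on mass and one on transport. Their multipliers give $\tau$ and $\rho$.

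\subsection{The LMIs as pointwise bounds}

\begin{lemma}\label{lem:lmi}
Let Assumption~\ref{ass:support} hold. Fix $\Phi$, $s$, $\zeta$, $\tau$, and $\lambda,\rho\ge0$.
\begin{enumerate}
\item[(a)] The LMIs \eqref{eq:small}--\eqref{eq:costlmi} hold for some $Q$, $\alpha\ge0$, and $\psi_i\ge\mu_i\ge0$ if and only if $\lambda\ge\Lambda(\Phi)$ and $q_\Phi\le s_i+\lambda c_i$ on $\Xi$ for all $i\in[N]$.
\item[(b)] The LMIs \eqref{eq:safelmi} hold for some $\kappa_{ij}\ge0$ if and only if \eqref{eq:cert} holds with $\ell=\ell_\Phi$ and $\beta=\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
As in the S-procedure \cite{boyd}, we read each LMI as the nonnegativity of a quadratic function. See Appendix~\ref{app:lmi}.
\end{proof}

The proof also shows that one may always take $\mu_i=0$ and $\alpha=0$, so these variables can be deleted from \eqref{eq:sdp}.

\subsection{Safety and optimality of the DRInC design}

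\begin{theorem}[{cf.\ \cite[Theorem~7]{source}}]\label{thm:main}
Let Assumption~\ref{ass:support} hold and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] At every feasible point of \eqref{eq:sdp}, the map $\Phi$ is stable and safe. In particular, it satisfies \eqref{eq:rowwise}.
\item[(ii)] If $\Xi$ is bounded and an optimal solution of \eqref{eq:sdp} has $\lambda^\star>\Lambda(\Phi^\star)$, then $\Phi^\star$ solves \eqref{eq:problem}, and the two problems have the same value.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of achievable $\Phi$ for which \eqref{eq:budget}--\eqref{eq:safelmi} can be satisfied. It is convex, being a projection of a convex set. By Lemma~\ref{lem:lmi}(b) and Lemma~\ref{lem:dual} with $\beta=\gamma$, every map in $\mathcal S$ is safe. An FIR map has all its poles at the origin and is therefore stable. This proves (i).

Now let $\Xi$ be bounded. By the equality case of Lemma~\ref{lem:dual} and by Lemma~\ref{lem:lmi}(b), every safe achievable map lies in $\mathcal S$. Thus $\mathcal S$ is the feasible set of \eqref{eq:problem}. Define
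\begin{equation*}
F(\Phi,\lambda)=\lambda\epsilon+\avg\max_{\xi\in\Xi}\big(q_\Phi(\xi)-\lambda c_i(\xi)\big).
\end{equation*}
This function is jointly convex, because $q_\Phi(\xi)-\lambda c_i(\xi)$ is convex in $(\Phi,\lambda)$ for each $\xi$. Apply Lemma~\ref{lem:dual} with $\beta=1$ and $\ell=q_\Phi$. The choice $\tau=0$ gives $\mathcal R(\Phi)\le F(\Phi,\lambda)$ for all $\lambda\ge0$, and the equality case gives a $\rho\ge0$ with $F(\Phi,\rho)\le\mathcal R(\Phi)$. Hence
\begin{equation}\label{eq:R}
\mathcal R(\Phi)=\min_{\lambda\ge0}F(\Phi,\lambda).
\end{equation}
On the other hand, by Lemma~\ref{lem:lmi}(a), minimizing \eqref{eq:sdp} over all variables other than $\Phi$ and $\lambda$ leaves
\begin{equation}\label{eq:reduced}
\min\{F(\Phi,\lambda):\ \Phi\in\mathcal S,\ \lambda\ge\Lambda(\Phi)\}.
\end{equation}
Since $\Lambda$ is continuous and $\lambda^\star>\Lambda(\Phi^\star)$, the last constraint holds throughout a neighborhood of $(\Phi^\star,\lambda^\star)$. This point is therefore a local minimizer of $F$ on $\mathcal S\times[0,\infty)$, and by convexity a global one. By \eqref{eq:R}, we obtain $\mathcal R(\Phi^\star)\le F(\Phi^\star,\lambda^\star)\le\mathcal R(\Phi)$ for all $\Phi\in\mathcal S$, which proves (ii).
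\end{proof}

\begin{remark}\label{rem:rows}
To impose only \eqref{eq:rowwise}, give each row its own copy of \eqref{eq:budget}--\eqref{eq:safelmi}, with $J=1$ and its own $(\rho,\tau,\zeta,\kappa)$. Applying the two lemmas to each row shows that Theorem~\ref{thm:main} holds for this SDP, with \eqref{eq:rowwise} replacing the joint constraint. The rest of the proof is unchanged.
\end{remark}

\begin{remark}\label{rem:exist}
For bounded $\Xi$, the minimum in \eqref{eq:sdp} is attained whenever the SDP is feasible. Indeed, $F$ is continuous, and $\mathcal S$ is closed because $V_\gamma(\ell_\Phi)$ is Lipschitz in $\Phi$. The sublevel sets of \eqref{eq:reduced} are bounded because $F(\Phi,\lambda)\ge\lambda\epsilon\ge\Lambda(\Phi)\epsilon$ on its feasible set.
\end{remark}

\begin{remark}
Exactness is also discussed in \cite{source} through the \emph{shadow cost}, the right derivative of $\mathcal R(\Phi)$ with respect to $\epsilon$. For bounded $\Xi$, \eqref{eq:R} shows that every minimizer of $F(\Phi,\cdot)$ on $[0,\infty)$ is at least this derivative. So if the shadow cost at $\Phi^\star$ exceeds $\Lambda(\Phi^\star)$, then so does $\lambda^\star$, and (ii) applies. Likewise, if the shadow cost at a solution $\Phi$ of \eqref{eq:problem} is at least $\Lambda(\Phi)$, then \eqref{eq:problem} and \eqref{eq:reduced} have the same value.
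\end{remark}

The function $F$ also yields the small-radius criterion of \cite[Proposition~2]{source}, which can be checked before solving the SDP.

\begin{corollary}\label{cor:radius}
Let Assumption~\ref{ass:support} hold, let $\Xi$ be bounded, and suppose that
\begin{equation*}
0<\epsilon\le\avg\dist(\xi_i,\partial\Xi)^2.
\end{equation*}
Then the conclusion of Theorem~\ref{thm:main}(ii) holds for every optimal solution of \eqref{eq:sdp}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:radius}.
\end{proof}

\section{Examples}\label{sec:examples}
Two examples justify our reading of the theorem; neither is used in its proof. In both, the plant \eqref{eq:plant} is scalar with $A=0$ and $B=C=1$. We take $T=2$, $D=I$, $\gamma=2/3$, and the two safety rows $\pm u_t\le1/4$. The constraints \eqref{eq:achievable} give $\Phi_{xv}=\Phi_{uw}=z^{-1}\Phi_{uv}$ and $\Phi_{xw}=z^{-1}+z^{-2}\Phi_{uv}$ for the four entries of $\Phi(z)$. As $T=2$, the entry $\Phi_{uv}$ is a constant $\theta$, and the achievable maps $\Phi_\theta$ are
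\begin{equation*}
x_t=w_{t-1}+\theta(w_{t-2}+v_{t-1}),\qquad u_t=\theta(w_{t-1}+v_t).
\end{equation*}
Writing $\Lambda_\theta=\Lambda(\Phi_\theta)$, we have $1+2\theta^2\le\Lambda_\theta\le1+4\theta^2$.

\subsection{The role of the strict inequality}
Let $\Xi$ be the box in which each $w$-entry lies in $[0,1]$ and each $v$-entry lies in $[1,2]$. Take $\epsilon=1/2$ and one sample, with $w$-entries $0$ and $v$-entries $1$. On the feasible set of \eqref{eq:reduced}, we have $F\ge\lambda/2\ge(1+2\theta^2)/2$. Moreover, $\Phi_0$ is safe and $F(\Phi_0,1)=1/2$. The SDP therefore returns $\theta^\star=0$ and $\lambda^\star=1=\Lambda_0$. Since $\mathcal R(\Phi_0)=\epsilon$ for all radii $\epsilon\le1$, the shadow cost at $\Phi_0$ also equals $\Lambda_0$.

Now take $\theta=-1/36$. This map is safe, since $|u_t|\le1/12$ on $\Xi$. Using $w_{t-1}(w_{t-2}+v_{t-1})\ge w_{t-1}^2$, we get
\begin{equation*}
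x_t^2+u_t^2\le(1+2\theta)w_{t-1}^2+18\theta^2\quad\text{on }\Xi.
\end{equation*}
As $\E_\QQ[w_{t-1}^2]\le1/2$ for $\QQ\in\ball$, it follows that $\mathcal R(\Phi_\theta)\le\frac12-\frac1{72}<\mathcal R(\Phi_0)$. Thus (ii) fails with a non-strict inequality, whether $\lambda^\star$ denotes the SDP variable or the shadow cost at $\Phi^\star$.

\subsection{The role of the joint constraint}
Let $\Xi=[-2,2]^6$ and $\epsilon=10^{-4}$. Take two samples $\xi_1=-\xi_2$, where $\xi_1$ has $w$-entries $1$ and $v$-entries $0$. At both samples, $|u_t|=|\theta|$ and the cost is $e_\theta=(1+\theta)^2+\theta^2$. Safety therefore forces $|\theta|\le1/4$, so that $5/8\le e_\theta\le13/8$ and $\Lambda_\theta\le5/4$. As $\Phi_0$ is safe, the SDP has an optimal solution by Remark~\ref{rem:exist}, and $\mathcal R(\Phi^\star)\ge5/8$.

For every $\theta$, Young's inequality gives $q_{\Phi_\theta}\le1.01e_\theta+101\Lambda_\theta c_i$, and hence
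\begin{equation}\label{eq:young}
F(\Phi_\theta,101\Lambda_\theta)\le1.01e_\theta+0.0101\Lambda_\theta.
\end{equation}
For $|\theta|\le1/4$, the right-hand side is below $e_\theta+0.03$. In contrast, the test points $\xi=\frac76\xi_i$ give
\begin{equation*}
F(\Phi_\theta,\Lambda_\theta)\ge e_\theta+\tfrac1{36}(13e_\theta-3\Lambda_\theta)>e_\theta+0.1.
\end{equation*}
So the hypothesis $\lambda^\star>\Lambda(\Phi^\star)$ holds.

Now take $\theta=-2/5$. Under $\Phat$, both $u_t$ and $-u_t$ have CVaR $1/5$. They are $1$-Lipschitz in $\xi$, so over $\ball$ their CVaR is at most $1/5+\sqrt\epsilon/\gamma<1/4$. Thus $\Phi_\theta$ satisfies \eqref{eq:rowwise}, while \eqref{eq:R} and \eqref{eq:young} give $\mathcal R(\Phi_\theta)<0.55<\mathcal R(\Phi^\star)$. The solution of \eqref{eq:sdp} is therefore not optimal under the row-wise constraints.

\section{Conclusion}
We have proved the DRInC synthesis theorem with two applications of the multiplier rule. For a positive radius and a bounded, full-dimensional polyhedral support, the SDP is the jointly constrained design problem in dual form with the single added constraint $\lambda\ge\Lambda(\Phi)$. This constraint is the only source of conservatism in passing from \eqref{eq:problem} to \eqref{eq:sdp}. It would be useful to bound the resulting loss when the constraint is active.

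\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Let $\QQ\in\ball$. Integrate the $i$th inequality in \eqref{eq:cert} against $\QQ_i$, average over $i$, and take the infimum over the couplings in \eqref{eq:W}. This gives
\begin{equation*}
\frac1\beta\,\E_\QQ[\max\{\ell,\tau\}]\le\rho\epsilon+\avg\zeta_i.
\end{equation*}
Since $(\ell-\tau)_+=\max\{\ell,\tau\}-\tau$, the bound \eqref{eq:bound} follows.

Now let $\Xi$ be bounded, and hence compact. Adding a constant $b$ to $\ell$ and $\tau$, and $b/\beta$ to each $\zeta_i$, preserves \eqref{eq:cert} and adds $b$ to both sides of \eqref{eq:bound}. We may thus assume $\ell\ge0$. The expression minimized in \eqref{eq:cvar} is then nonincreasing for $\tau\le0$, so only nonnegative thresholds matter. Set $r=V_\beta(\ell)$, which is finite.

Let $\mathcal C$ be the convex set of tuples $\nu=(\nu_1,\dots,\nu_N)$ of finitely supported nonnegative measures on $\Xi$, each of mass at most one. Write $\langle\nu,f\rangle=\frac1N\sum_i\int f_i\,d\nu_i$, where $f_i=f$ if $f$ carries no index. Suppose that
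\begin{equation}\label{eq:two}
\langle\nu,1\rangle\le\beta,\qquad\langle\nu,c\rangle\le\epsilon.
\end{equation}
Complete each $\nu_i$ to a probability distribution by placing the missing mass at $\xi_i$, where $c_i$ vanishes. The average $\QQ$ of these distributions lies in $\ball$ and dominates $\frac1N\sum_i\nu_i$. For every $t\ge0$, the inequality $\ell\le t+(\ell-t)_+$ then gives
\begin{equation*}
\langle\nu,\ell\rangle\le\beta t+\E_\QQ[(\ell-t)_+].
\end{equation*}
Taking the infimum over $t$ shows that \eqref{eq:two} implies $\langle\nu,\ell\rangle\le\beta r$.

Both inequalities in \eqref{eq:two} are strict at $\nu=0$. Proposition~\ref{prop:multiplier} therefore provides nonnegative multipliers, which we denote by $\tau$ and $\beta\rho$, such that
\begin{equation*}
\langle\nu,\ell-\tau-\beta\rho c\rangle\le\beta(r-\tau-\rho\epsilon),\qquad\forall\nu\in\mathcal C.
\end{equation*}
Let $\sigma_i=\max_\Xi\,(\ell-\tau-\beta\rho c_i)_+$. Choose $\nu_i$ to be a unit mass at a maximizer if $\sigma_i>0$, and zero otherwise. We obtain $\frac1N\sum_i\sigma_i\le\beta(r-\tau-\rho\epsilon)$. Hence the numbers $\zeta_i=(\tau+\sigma_i)/\beta$ satisfy \eqref{eq:cert} and make the right-hand side of \eqref{eq:bound} at most $r$. \hfill$\square$

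\section{Proof of Lemma~\ref{lem:lmi}}\label{app:lmi}
We use two facts. First, by scaling and continuity, a symmetric matrix is positive semidefinite if and only if its quadratic form is nonnegative at all vectors with first entry $1$. Second, a convex function $f:\R^d\to\R$ is nonnegative on $\Xi$ if and only if some $\psi\ge0$ satisfies
\begin{equation}\label{eq:polytope}
f(\xi)-\psi^\top(h-H\xi)\ge0,\qquad\forall\xi\in\R^d.
\end{equation}
Sufficiency is immediate. Necessity is Proposition~\ref{prop:multiplier} with $f_0=-f$ and $\bar a$ an interior point of $\Xi$; zero rows of $H$, if any, are omitted and given multiplier zero.

(a) At the vector $(1,-\xi/2,0)$, the quadratic form of the matrix in \eqref{eq:costlmi} equals
\begin{equation}\label{eq:form}
s_i+\lambda c_i(\xi)-\xi^\top Q\xi-\psi_i^\top(h-H\xi).
\end{equation}
Suppose that the LMIs hold. By a Schur complement, the first LMI in \eqref{eq:small} says $Q\succeq\Phi^\top D\Phi$, and the second gives $\lambda I\succeq Q$. Thus $\lambda\ge\Lambda(\Phi)$, and the nonnegativity of \eqref{eq:form} gives $q_\Phi\le s_i+\lambda c_i$ on $\Xi$.

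Conversely, assume these two conditions, and take $Q=\Phi^\top D\Phi$, $\mu_i=0$, and $\alpha=0$. Then \eqref{eq:small} holds. The function $s_i+\lambda c_i-q_\Phi$ is convex, so by \eqref{eq:polytope} some $\psi_i\ge0$ makes \eqref{eq:form} nonnegative on $\R^d$. The leading $(d+1)\times(d+1)$ block in \eqref{eq:costlmi} is therefore positive semidefinite. The remaining diagonal block is $4Q\succeq0$ and the blocks coupling the two vanish, so \eqref{eq:costlmi} holds.

(b) At the vector $(1,(\xi_i-\xi)/(2\gamma))$, the quadratic form of the matrix in \eqref{eq:safelmi} equals $f_{ij}(\xi)-\kappa_{ij}^\top(h-H\xi)$, where
\begin{equation*}
f_{ij}(\xi)=\zeta_i+\rho c_i(\xi)-\tfrac1\gamma(G_j^\top\Phi\xi-g_j)
\end{equation*}
is convex. By the two facts, this LMI holds for some $\kappa_{ij}\ge0$ if and only if $f_{ij}\ge0$ on $\Xi$. Since $G_{J+1}^\top\Phi\xi-g_{J+1}=\tau$, these conditions for all $i\in[N]$ and $j\in[J+1]$ are exactly \eqref{eq:cert}. \hfill$\square$

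\section{Proof of Corollary~\ref{cor:radius}}\label{app:radius}
Fix $\Phi$ and write $\Lambda=\Lambda(\Phi)$. The function $q_\Phi-\Lambda c_i$ is affine along every line parallel to a top eigenvector of $\Phi^\top D\Phi$. Its maximum over the compact set $\Xi$ is therefore attained at some $\bar\xi_i\in\partial\Xi$. For $0\le\lambda\le\Lambda$, testing with these points gives
\begin{align*}
F(\Phi,\lambda)&\ge F(\Phi,\Lambda)+(\Lambda-\lambda)\Big(\avg c_i(\bar\xi_i)-\epsilon\Big)\\
&\ge F(\Phi,\Lambda).
\end{align*}
Hence, for every $\Phi$, the minimum in \eqref{eq:R} is attained at some $\lambda\ge\Lambda(\Phi)$. Minimizing \eqref{eq:reduced} over $\lambda$ therefore yields exactly \eqref{eq:problem}. \hfill$\square$

\end{document}
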